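# A Short Complexity Proof for the Path-Following Method with Asymmetric Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the $O(\sqrt{\nu}\ln\frac1\epsilon)$ iteration bound for Nesterov's long-step infeasible-start method, in which the primal and dual cones carry unrelated logarithmically homogeneous self-concordant barriers. Apart from textbook properties of such barriers, the proof consists of four scalar products. It uses neither the existence of the central path nor any result on augmented barriers. The method and its rate are unchanged. The error bound is obtained for the iterates themselves, and strict feasibility is replaced by the existence of an optimal primal-dual pair with zero gap.

**Keywords:** conic optimization, interior-point methods, self-concordant barriers, augmented barriers, path following, infeasible start.

## 1 Introduction

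**Motivation.** For the power cone and the exponential cone, explicit barriers are available on both the primal and the dual side, but they are not conjugate. Nesterov [4] showed that a primal-dual interior-point method (IPM) can work with such a pair. He adds to the barriers the squared residual of the homogenized optimality conditions. His main result is that a long-step path-following method for this function, started from an infeasible point, needs $O(\sqrt\nu\ln\frac1\epsilon)$ iterations, where $\nu$ is the total barrier parameter. (The paper also contains slower potential-reduction methods, which we do not consider.)

The only proof of this result known to us is the one in Section 5 of [4]. It bounds the residual by differentiating along the central path. It bounds the homogenizing variable $\tau$ through a Dikin ellipsoid, a strictly feasible reference point and a duality identity. It then controls the step by two results of Nesterov and Vial [8]. The error bound is established on the exact path, and its extension to the iterates is left to the reader.

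Two observations remove most of this work. First, the last coordinate of a homogenized optimal solution is $1$, so its local norm is at least $1/\tau$. This bounds $\tau$ directly. Second, the term that is controlled in [4] by differentiation is the sum of a nonpositive number and a number covered by the Cauchy–Schwarz inequality. Both observations apply in a whole neighborhood of the path, so the path itself is not needed. The step is analyzed directly from the Newton equation.

Several ingredients come from earlier work. The method, and the idea of testing the centering equation against the current point and an optimal solution, are from [4]. Testing against a solution is also classical for homogeneous models [7, 11], and [1] bounds $\tau$ by the size of a solution on a different exact path. The inequality $\sigma\le\sqrt\nu$ and the quadratic estimate for the Newton step, both proved in Lemma 2, are due to [8]; we know them from their statement in [4] and claim no novelty for them. The principle that only the barrier contributes to the linearization error is also used in [9, 10]. For the orthant, path following for a quadratic form plus a logarithmic barrier goes back to Khachiyan and Kalantari [2].

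More recent analyses with the same order of complexity concern other methods. The short proof of Papp and Varga [9] needs only a primal barrier, but it assumes a feasible and well-centered start, which is then supplied by a first phase or an embedding. The infeasible-start scheme of [5] uses the conjugate barrier and strict feasibility.

**Contents.** Section 2 describes the problem, the neighborhoods and the step. Section 3 proves one lemma on accuracy and one on the step. Section 4 deduces the complexity theorem. Section 5 recovers the remaining path-following statements of [4] and compares the two proofs.

**Notation.** All spaces are finite-dimensional, and $\langle\cdot,\cdot\rangle$ is the pairing between a space and its dual. A cone is *normal* if it is closed, convex and pointed, and has interior points. A *$\nu$-normal barrier* for such a cone $\mathcal C$ is a self-concordant barrier $F$ satisfying $F(tv)=F(v)-\nu\ln t$ for $t>0$. Its Hessian is positive definite, and $\nu\ge1$. For $v\in\operatorname{int}\mathcal C$ we write
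$$
\|h\|_v=\langle\nabla^2F(v)h,h\rangle^{1/2},\qquad \|r\|_v^*=\langle r,[\nabla^2F(v)]^{-1}r\rangle^{1/2}.
$$

We need three textbook facts (see [3, Chapter 4] and [6, Chapter 2]):
$$
\nabla^2F(v)v=-\nabla F(v),\qquad \|v\|_v^2=\langle-\nabla F(v),v\rangle=\nu; \tag{1.1}
$$
$$
\|u\|_v\le\langle-\nabla F(v),u\rangle,\qquad u\in\mathcal C; \tag{1.2}
$$
and, if $\rho=\|h\|_v<1$, then $v+h\in\operatorname{int}\mathcal C$ and
$$
\|\nabla F(v+h)-\nabla F(v)-\nabla^2F(v)h\|^*_{v+h}\le\Big(\frac{\rho}{1-\rho}\Big)^2. \tag{1.3}
$$

For completeness we recall their derivations. Identities (1.1) follow by differentiating the homogeneity relation.

For (1.2), by continuity we may take $u\in\operatorname{int}\mathcal C$. Let $\phi(t)=F(v+tu)$. Self-concordance says that $(\phi'')^{-1/2}$ is 1-Lipschitz, and homogeneity gives $\phi'(t)=t^{-1}\langle\nabla F(u+v/t),u\rangle\to0$ as $t\to\infty$. Hence
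$$
-\phi'(0)=\int_0^\infty\phi''(t)\,dt\ \ge\ \int_0^\infty\big(t+\|u\|_v^{-1}\big)^{-2}dt=\|u\|_v .
$$

For (1.3), Theorems 4.1.5 and 4.1.6 in [3] state that, for $t\in[0,1]$, the point $v+th$ is interior and
$$
(1-t\rho)^2\,\nabla^2F(v)\preceq\nabla^2F(v+th)\preceq(1-t\rho)^{-2}\,\nabla^2F(v).
$$
So the vector in (1.3) has $\|\cdot\|_v^*$-norm at most $\rho\int_0^1[(1-t\rho)^{-2}-1]\,dt=\rho^2/(1-\rho)$. Passing to the norm at $v+h$ costs a factor $1/(1-\rho)$.

## 2 Augmented barrier for the primal-dual problem

Let $K\subset E$ be a normal cone with dual cone $K^*$. Let $A:E\to H^*$ be linear, $b\in H^*$ and $c\in E^*$. We consider the pair
$$
\min_{x\in K}\{\langle c,x\rangle:\ Ax=b\},\qquad \max_{s\in K^*,\,y\in H}\{\langle b,y\rangle:\ s+A^*y=c\}. \tag{2.1}
$$
Our only assumption on the data is that there exist $x^*\in K$, $s^*\in K^*$ and $y^*\in H$ with
$$
Ax^*=b,\qquad s^*+A^*y^*=c,\qquad \langle c,x^*\rangle=\langle b,y^*\rangle. \tag{2.2}
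$$
By the conic duality theorem [6, Section 4.2], this holds when both problems are strictly feasible, as assumed in [4]. It also holds for every solvable linear program.

The following objects are those of [4], in lighter notation. Let $F_P$ and $F_D$ be any normal barriers for $K$ and $K^*$, with parameters $\nu_P$ and $\nu_D$. Then
$$
F(v)=F_P(x)+F_D(s)-\ln\tau,\qquad v=(x,s,\tau),
$$
is a $\nu$-normal barrier for $\mathcal C=K\times K^*\times R_+$, with $\nu=\nu_P+\nu_D+1$.

Fix a Euclidean norm on $H^*\times E^*\times R$ and put
$$
\|v\|_Q=\min_{y\in H}\big\|\big(Ax-\tau b,\ \ s+A^*y-\tau c,\ \ \langle c,x\rangle-\langle b,y\rangle\big)\big\|.
$$
This is the distance from a linear image of $v$ to a fixed subspace. Therefore $\|v\|_Q^2=\langle Qv,v\rangle$ for a self-adjoint operator $Q\succeq0$.

Let $y(v)$ be a minimizer. A point $v\in\operatorname{int}\mathcal C$ gives the approximate solution $(\tilde x,\tilde s,\tilde y)=(x,s,y(v))/\tau$, with $\tilde x\in\operatorname{int}K$ and $\tilde s\in\operatorname{int}K^*$. Its infeasibility and duality gap are measured by
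$$
\operatorname{err}(v)\stackrel{\rm def}{=}\big\|\big(A\tilde x-b,\ \ \tilde s+A^*\tilde y-c,\ \ \langle c,\tilde x\rangle-\langle b,\tilde y\rangle\big)\big\|=\frac{\|v\|_Q}{\tau}. \tag{2.3}
$$

Let $v^*=(x^*,s^*,1)\in\mathcal C$. By (2.2), $\|v^*\|_Q=0$. Also, $\nabla^2F(v)$ is block diagonal with last block $\tau^{-2}$. Thus
$$
Qv^*=0,\qquad \|v^*\|_v\ge\frac1\tau\quad\text{for all } v\in\operatorname{int}\mathcal C. \tag{2.4}
$$
Nothing else about problem (2.1) will be used.

Choose any starting point $v_1\in\operatorname{int}\mathcal C$ and define
$$
\Phi(v)=\tfrac12\|v\|_Q^2+F(v),\qquad D=\langle-\nabla F(v_1),v^*\rangle .
$$
The number $D$ is the size of the solution as seen from $v_1$. It is positive by (1.2). For $\mu\in R$ and $\beta\in[0,1)$, the centering residual and the neighborhood are
$$
\begin{aligned}
r_\mu(v)&=\nabla\Phi(v)-\mu\nabla\Phi(v_1)=Q(v-\mu v_1)+\nabla F(v)-\mu\nabla F(v_1),\\
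\mathcal N_\beta(\mu)&=\{v\in\operatorname{int}\mathcal C:\ \|r_\mu(v)\|_v^*\le\beta\}.
\end{aligned} \tag{2.5}
$$
Finally, for the current value of $\mu$, let
$$
T_v(\alpha)=v-[\nabla^2\Phi(v)]^{-1}r_{\mu-\alpha}(v),\qquad 
\sigma(v)=\big\|[\nabla^2\Phi(v)]^{-1}\nabla\Phi(v)\big\|_v. \tag{2.6}
$$
The point $T_v(\alpha)$ is the predictor step (5.10) of [4]. The number $\sigma(v)$ is denoted there by $\sigma_v^*(\nabla\widehat\Phi(v))$; we have restored a square root missing from the printed definition.

## 3 Two estimates for the neighborhoods

First we show that every point of $\mathcal N_\beta(\mu)$ has error $O(\mu)$ as $\mu\to0$.

**Lemma 1** *Assume (2.2). If $v=(x,s,\tau)\in\mathcal N_\beta(\mu)$, then $\mu>0$ and*
$$
\frac1\tau\le\frac{\mu D}{1-\beta},\qquad \|v\|_Q\le\sqrt\nu+\frac\beta2+\mu\|v_1\|_Q. \tag{3.1}
$$

**Proof:**
Write $r=r_\mu(v)$. Pair (2.5) with $v^*$. Since $Qv^*=0$,
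$$
\mu D=\langle-\nabla F(v),v^*\rangle+\langle r,v^*\rangle\ \overset{(1.2)}{\ge}\ (1-\beta)\|v^*\|_v\ \overset{(2.4)}{\ge}\ \frac{1-\beta}{\tau}.
$$
This gives $\mu>0$ and the first inequality.

Now pair (2.5) with $v$. We use (1.1), and the inequality $\langle\nabla F(v_1),v\rangle\le0$ from (1.2):
$$
\begin{aligned}
\|v\|_Q^2&=\nu+\langle r,v\rangle+\mu\langle Qv_1+\nabla F(v_1),v\rangle\\
&\le\nu+\beta\sqrt\nu+\mu\|v_1\|_Q\|v\|_Q.
\end{aligned} \tag{3.2}
$$
For nonnegative numbers, $t^2\le p^2+qt$ implies $t\le p+q$. Take $p=\sqrt\nu+\beta/2$ and $q=\mu\|v_1\|_Q$. □

Next we determine how far $\mu$ can be decreased in one step.

**Lemma 2** *We have $\sigma(v)\le\sqrt\nu$ for all $v\in\operatorname{int}\mathcal C$. If $v\in\mathcal N_{\beta_0}(\mu)$ and $\delta\ge0$ satisfies*
$$
\delta\,\sigma(v)+|1-\delta|\,\beta_0\le\frac{\sqrt{\beta_1}}{1+\sqrt{\beta_1}}, \tag{3.3}
$$
*then $T_v(\delta\mu)\in\mathcal N_{\beta_1}((1-\delta)\mu)$.*

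**Proof:**
Let $G=\nabla^2F(v)$, and define $d$ and $e$ by
$$
(Q+G)d=\nabla\Phi(v)\overset{(1.1)}{=}(Q-G)v,\qquad (Q+G)e=r_\mu(v).
$$
The first equation says that $Q(v-d)=G(v+d)$. Pair it with $v-d$, and pair the second equation with $e$:
$$
0\le\|v-d\|_Q^2=\|v\|_v^2-\|d\|_v^2,\qquad \|e\|_v^2\le\langle r_\mu(v),e\rangle\le\beta_0\|e\|_v .
$$
Hence $\sigma(v)=\|d\|_v\le\sqrt\nu$ for every interior $v$, and $\|e\|_v\le\beta_0$.

Put $\mu_+=(1-\delta)\mu$ and $h=T_v(\delta\mu)-v$. Since $r_{\mu_+}(v)=\delta\nabla\Phi(v)+(1-\delta)r_\mu(v)$, we have
$$
h=-\delta d-(1-\delta)e .
$$
So $\rho=\|h\|_v$ is at most the left-hand side of (3.3). Therefore $\rho<1$ and $\rho/(1-\rho)\le\sqrt{\beta_1}$. Finally, $r_{\mu_+}(v)=-(Q+G)h$, so $Q$ cancels from the new residual:
$$
r_{\mu_+}(v+h)=r_{\mu_+}(v)+Qh+\nabla F(v+h)-\nabla F(v)=\nabla F(v+h)-\nabla F(v)-Gh .
$$
By (1.3), its norm at $v+h$ is at most $\beta_1$. □

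## 4 Long-step infeasible-start IPM

The method is as follows.

$$
\begin{array}{l}
\textbf{Start. } \text{Take any } v_1\in\operatorname{int}\mathcal C \text{ and put } \mu_1=1.\\[6pt]
\textbf{Iteration } k\ge1.\\[2pt]
\quad\text{a) Compute the trial step } \bar\alpha_k=\dfrac{5\mu_k}{4+36\,\sigma(v_k)}.\\[10pt]
\quad\text{b) Select any } \alpha_k\ge\bar\alpha_k \text{ with } T_{v_k}(\alpha_k)\in\mathcal N_{1/9}(\mu_k-\alpha_k).\\[6pt]
\quad\text{c) Put } v_{k+1}=T_{v_k}(\alpha_k) \text{ and } \mu_{k+1}=\mu_k-\alpha_k.
\end{array} \tag{4.1}
$$

Method (5.12) of [4] takes the largest step in b). The theorem covers this choice and every other one.

**Theorem 1** *Let problem (2.1) satisfy (2.2), and let $F_P$ and $F_D$ be arbitrary normal barriers for $K$ and $K^*$. Then the trial step $\alpha_k=\bar\alpha_k$ always satisfies the condition in b), so method (4.1) is well defined. For all $k\ge0$,*
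$$
\operatorname{err}(v_{k+1})\ \le\ M\mu_{k+1}\ \le\ M\Big(1-\frac{5}{4+36\sqrt\nu}\Big)^{k},\qquad M=\tfrac65\,D\,\big(\sqrt\nu+\|v_1\|_Q\big). \tag{4.2}
$$
*In particular, $\operatorname{err}(v_{k+1})\le\epsilon$ as soon as $k\ge8\sqrt\nu\,\ln(M/\epsilon)$.*

**Proof:**
We have $r_1(v_1)=0$, so $v_1\in\mathcal N_{1/9}(\mu_1)$. Suppose that $v_k\in\mathcal N_{1/9}(\mu_k)$. Then $\mu_k>0$ by Lemma 1. For $\delta=\bar\alpha_k/\mu_k$ and $\beta_0=\beta_1=\frac19$, the left-hand side of (3.3) is at most
$$
\tfrac19+\delta\big(\tfrac19+\sigma(v_k)\big)=\tfrac19+\tfrac5{36}=\tfrac14,
$$
which equals the right-hand side. By Lemma 2, the trial step satisfies the condition in b). Whichever step is selected, $v_{k+1}\in\mathcal N_{1/9}(\mu_{k+1})$, and $\sigma(v_k)\le\sqrt\nu$ gives
$$
\mu_{k+1}\le\Big(1-\frac5{4+36\sqrt\nu}\Big)\mu_k .
$$
Thus $0<\mu_k\le1$ for all $k$. By (2.3), (3.1) and $\nu\ge1$,
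$$
\operatorname{err}(v_k)\le\tfrac98\,\mu_kD\,\big(\sqrt\nu+\tfrac1{18}+\|v_1\|_Q\big)\le M\mu_k .
$$
The last assertion follows from $5/(4+36\sqrt\nu)\ge1/(8\sqrt\nu)$. □

Under the normalization $\|v_1\|_Q=\sqrt\nu$ used in [4], the constant is $M=\frac{12}{5}\sqrt\nu\,D$.

## 5 Discussion

The proof of the main theorem is complete. The two lemmas also give the other path-following statements of [4], with no loss in the constants.

**General radii.** Theorem 4 of [4] asserts that $T_v(\alpha)\in\mathcal N_{\beta_1}(\mu-\alpha)$ whenever $v\in\mathcal N_{\beta_0}(\mu)$, $\mu>0$, $\alpha\ge0$ and
$$
\beta_0+\frac\alpha\mu\big(\beta_0+\sigma(v)\big)\le\gamma\stackrel{\rm def}{=}\frac{\sqrt{\beta_1}}{1+\sqrt{\beta_1}} .
$$
This is contained in Lemma 2, since $|1-\delta|\le1+\delta$ for $\delta=\alpha/\mu$.

**Predictor-corrector variant.** Let $0<\beta_0\le\beta_1<\frac{3-\sqrt5}2$. Then $\kappa=\beta_1/(1-\beta_1)^2<1$, which is equivalent to $\gamma>\beta_1$. A predictor step from $\mathcal N_{\beta_0}$ to $\mathcal N_{\beta_1}$ can therefore decrease $\mu$ by at least the positive fraction $(\gamma-\beta_0)/(\beta_0+\sqrt\nu)$.

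A corrector step is the case $\delta=0$ of Lemma 2. It replaces a radius $\beta\le\beta_1$ by $\beta^2/(1-\beta)^2\le\kappa\beta$. So at most $\lceil\ln(\beta_1/\beta_0)/\ln(1/\kappa)\rceil$ correctors restore the radius $\beta_0$. By Lemma 1, for fixed radii this variant also needs $O(\sqrt\nu\ln\frac M\epsilon)$ Newton steps as $\epsilon\to0$.

**Points on the central path.** Let $\|v_1\|_Q=\sqrt\nu$, so that $\langle\nabla\Phi(v_1),v_1\rangle=0$. Suppose that $r_\mu(v)=0$ with $0<\mu<1$. Convexity of $\Phi$ gives
$$
0\le\langle\nabla\Phi(v)-\nabla\Phi(v_1),v-v_1\rangle=(\mu-1)\langle\nabla\Phi(v_1),v\rangle .
$$
The equality in (3.2) now yields $\|v\|_Q\le\sqrt\nu$. This also holds for $\mu=1$, where $v=v_1$. With the first inequality of (3.1) we obtain
$$
\operatorname{err}(v)\le\sqrt\nu\,D\,\mu .
$$
This implies Lemma 4 of [4], which states that
$$
\frac1{\operatorname{err}(v)}\ge\frac1{\sqrt\nu\,D\,\mu}-\frac{\Omega}{\langle s_0,x_0\rangle},
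$$
where $(x_0,s_0,y_0)$ is a strictly feasible point and $\Omega>0$ measures its size. The subtracted term is unnecessary.

**Comparison of the proofs.** Equation numbers in the middle column refer to [4].

| Task | Proof in [4] | Present proof |
|---|---|---|
| Lower bound on $\tau$ | Pairing with $v^*$, then a Dikin inclusion, a strictly feasible point, identities (3.8) and (3.9), and inequality (4.2) | Pairing with $v^*$, whose last coordinate is $1$ |
| Upper bound on the residual | Pairing with $v$, then existence, differentiability and a monotonicity property of the path | Pairing with $v$ and dropping a nonpositive term |
| Transfer from the path to the iterates | Left to the reader | Not needed |
| Length of the step | Two results quoted from [8], then Theorem 4 | Two scalar products and the textbook estimate (1.3) |
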